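\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\bh}{\beta_{\mathrm{half}}}
\newcommand{\ba}{\beta_{\mathrm{any}}}
\newcommand{\twonorm}[1]{\lVert #1\rVert_2}
\newcommand{\onenorm}[1]{\lVert #1\rVert_1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}

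\title{Sharp Exponents for PAC Learning of Sparse Halfspaces\\ with Malicious Noise over Logconcave Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng and Shen showed that sparse halfspaces can be learned attribute-efficiently to error $\epsilon$ under a constant rate of malicious noise, if the data come from a mixture of logconcave distributions and the margin grows like $\log(1/\epsilon)$. We determine what is possible with a smaller margin. The optimal noise tolerance of a learner that outputs a halfspace is $\epsilon^{\beta+o(1)}$, where $\beta$ is an explicit function of the margin and of the bounds on the means and variances of the components. The same exponent governs the sample complexity, even without noise. The lower bounds are unconditional, and a polynomial-time attribute-efficient algorithm matches them. For a fixed margin $\gamma$ and means of norm at most $r$, the exponent is $1-\gamma/r$. We also find the exact exponent for learners with arbitrary outputs in low dimension, which is $(r-\gamma)/(r+\gamma)$ for a fixed margin. In particular, when $r=2\gamma$, the optimal error from $n$ clean samples decays like $n^{-2}$ for halfspaces and like $n^{-3}$ for general classifiers.
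\end{abstract}

\section{Introduction}

A learner is \emph{attribute-efficient} if its sample size is polynomial in the number $s$ of relevant attributes and in the logarithm of the dimension $d$. We study how much corruption such a learner can withstand when the target is a sparse halfspace.

Without distributional assumptions, error $\epsilon$ is attainable only if the malicious noise rate is $O(\epsilon)$~\cite{KL93,Bla26}. A margin condition combined with a mixture of logconcave distributions changes this. Under these two conditions, Talwar~\cite{Tal20} handled a constant rate of label noise, Shen~\cite{She25} handled a constant rate of malicious noise, and Zeng and Shen~\cite{ZS25} made the latter guarantee attribute-efficient. The learning problem is as follows.

\begin{definition}[Learning sparse halfspaces with malicious noise]
Let $w^*\in\R^d$ be a unit vector with at most $s$ nonzero entries, and let $\D$ be a distribution on $\R^d\times\{-1,1\}$ under which $y=\sign(w^*\cdot x)$. Each call to the oracle $\EX(\D,w^*,\eta)$ independently yields a \emph{clean} draw from $\D$ with probability $1-\eta$. Otherwise it yields a \emph{dirty} pair chosen by an adversary. The learner outputs a classifier $f$, and \emph{fails} unless $\err_\D(f):=\Pr_\D(f(x)\ne y)\le\epsilon$. It must fail with probability at most $\delta$. A \emph{halfspace learner} always outputs $x\mapsto\sign(\hat w\cdot x)$ for some $\hat w\neq0$, which need not be sparse.
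\end{definition}

The learners of~\cite{Tal20,She25,ZS25} are halfspace learners, and they need a margin of order $\log(1/\epsilon)$ standard deviations. For any given distribution, their guarantees therefore stop applying once $\epsilon$ is small. Shen~\cite{She25} suggested that the logarithm can be removed. One might instead expect that without it the tolerance falls back to $\Theta(\epsilon)$. We show that the tolerance is a fractional power of $\epsilon$, and we compute the power.

\subsection{Main result}

We use the assumptions of~\cite{ZS25}. They take $\sigma^2=1/d$, which is only a choice of scale.

\begin{assumption}[Large margin]\label{ass:margin}
Almost surely under $\D$, we have $y\,w^*\cdot x\ge\gamma$.
\end{assumption}

\begin{assumption}[Mixture of logconcaves]\label{ass:mix}
The law of $x$ is a uniform mixture of $k$ logconcave distributions. Each has a mean of Euclidean norm at most $r$ and a covariance matrix at most $\sigma^2I_d$.
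\end{assumption}

We call $(\D,w^*)$ \emph{admissible} if both assumptions hold. The learner knows all the parameters. Throughout,
\[
L:=\ln(e/\epsilon).
\]
For $\rho>1$ and $0<\lambda<\infty$, the \emph{regime} $(\rho,\lambda)$ is the limit $\epsilon\to0$ with
\[
r=\rho\gamma,\qquad \gamma=\sigma L/\lambda .
\]
The regime $(\rho,\infty)$ is that of a fixed margin: $r=\rho\gamma$, and $\gamma/\sigma$ is any positive constant. The number $k$ is fixed, while $s$ and $d$ may vary with $\epsilon$. Asymptotic notation may hide dependence on $k$ and on the regime. The theorem of Zeng and Shen covers $\rho\le2$, $\lambda\le1/8$ and $k\le64$.

Write $t_+=\max\{t,0\}$ and $h(a)=\sqrt{\rho^2-a^2}+\sqrt{\lambda^2-a^2}$. Define
\begin{equation}\label{eq:half}
\Lambda(\rho,\lambda):=\sup_{\substack{0<a\le\min\{\rho,\lambda\}\\ h(a)>1}}a\sqrt{1-\frac1{h(a)^2}},
\qquad
\bh(\rho,\lambda):=\Big(1-\frac1{\Lambda(\rho,\lambda)}\Big)_+ .
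\end{equation}
For a fixed margin this reads $\Lambda=\rho$ and $\bh=1-\gamma/r$.

Each of our lower bounds has an exponent $b>0$ and applies in both of the following situations.
\begin{itemize}[leftmargin=3em]
\item[(N)] The noise rate is $\eta=\epsilon^b$, and the learner has unlimited samples and time.
\item[(S)] There is no noise, and the learner has at most $\epsilon^{-b}$ samples and unlimited time.
\end{itemize}

\begin{theorem}[Main result]\label{thm:main}
Fix a regime $(\rho,\lambda)$, and let $\beta=\bh(\rho,\lambda)$.
\begin{enumerate}
\item For every $k$, Algorithm~\ref{alg:main} is a polynomial-time halfspace learner that tolerates noise rate $\Omega(\epsilon^{\beta}/L^4)$ and uses $\epsilon^{-\beta}s^2\,\mathrm{polylog}\frac{d}{\epsilon\delta}$ samples. If $\Lambda(\rho,\lambda)<1$, it tolerates a constant noise rate and uses $O(s^2\log^5\frac{2d}\delta)$ samples.
\item For every $0<b<\beta$ there is a constant $M$ with the following property. If $k\ge M$, $d>M$, $s\ge2$ and $\epsilon$ is small enough, then in each of \textup{(N)} and \textup{(S)} every halfspace learner fails on some admissible pair with probability at least $1/(2M)$.
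\item Let $\lambda=\infty$, $0<b<1-\gamma/r$, $d\ge L^6$ and $s\ge2$. For every $k\ge1$, in each of \textup{(N)} and \textup{(S)} every halfspace learner fails on some admissible pair with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Constant noise rate]\label{rem:constant}
Let $r=2\gamma$. Zeng and Shen require $\gamma\ge8\sigma L$. We check in Appendix~\ref{app:values} that $\Lambda(2,1.2)<1<\Lambda(2,1.21)$. So the factor $8$ can be lowered to $5/6$ for every $k$, and no halfspace learner can lower it to $0.826$ for every $k$. Numerically, the threshold is about $0.8272$.
\end{remark}

Our second result concerns learners that may output any classifier. Define
\begin{equation}\label{eq:any}
\ba(\rho,\lambda):=\sup\Big\{\frac{(\tau c-1)_+}{c(\tau+c)}:\ 0<\tau\le\sqrt{\rho^2-1},\ \ c>0,\ \ \tau+c\le\lambda\Big\}.
\end{equation}
This equals $(r-\gamma)/(r+\gamma)$ for a fixed margin, and more generally whenever $\lambda\ge\rho\sqrt{(\rho+1)/(\rho-1)}$ (Appendix~\ref{app:values}).

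\begin{theorem}[Arbitrary classifiers]\label{thm:any}
Fix a regime $(\rho,\lambda)$, and let $\beta=\ba(\rho,\lambda)$.
\begin{enumerate}
\item If $s\log(dL)=o(L)$, then for every $k$ some learner tolerates noise rate $\epsilon^{\beta+o(1)}$ and uses $\epsilon^{-\beta-o(1)}\log\frac2\delta$ samples. If moreover $\lambda<2$, it tolerates a constant noise rate.
\item Let $0<b<\beta$ and $k,d,s\ge2$. For small enough $\epsilon$, in each of \textup{(N)} and \textup{(S)} every learner fails on some admissible pair with probability at least $1/3$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Margin $\gamma/\sigma$ & Halfspace learners & All learners\\
\midrule
$5L/6$ or more & constant & constant\\
$2L/3$ & $\epsilon^{0.17\ldots}$ & constant\\
$L/2$ & $\epsilon^{1/3}$ & $\epsilon^{o(1)}$\\
fixed & $\epsilon^{1/2}$ & $\epsilon^{1/3}$\\
\bottomrule
\end{tabular}
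\caption{Optimal noise tolerance for $r=2\gamma$. Exponents are worst-case over fixed $k$. The last column assumes $s\log(dL)=o(L)$.}
\end{table}

\begin{remark}[Comparison to existing works]
For a fixed margin and $r=2\gamma$, no learner tolerates noise rate $\epsilon^{b}$ with $b<1/3$, even with two components in the plane. This includes active learners, which can be simulated passively, so the improvement suggested in~\cite{She25} is impossible. In the noiseless case, Zeng and Shen state a sample lower bound that is logarithmic in $1/\epsilon$. Our theorems give the true dependence on $\epsilon$. It is polynomial for a fixed margin, and it is absent in the regime of their main theorem. We do not determine the optimal dependence on $s$ and $d$.
\end{remark}

\begin{remark}[The cost of outputting a halfspace]
The two theorems separate halfspace learners from general learners by a polynomial factor, on the same class of distributions. For $\rho=2$ and $1.21\le\lambda<2$, general learners tolerate a constant noise rate and halfspace learners do not. The learner of Theorem~\ref{thm:any} enumerates supports, and its guarantee is not attribute-efficient.
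\end{remark}

\subsection{Technical contributions}

\noindent{\bfseries Extrapolating below the noise level.}
Corrupted data reveal the mass of a region only up to about $\eta$, yet we need error much smaller than $\eta$. Let $F$ be the distribution function of $y\,u\cdot x$ on one component, for a unit vector $u$. The bound on the mean gives $F(r)\ge1/e$, and the data can confirm $F(\gamma)\lesssim\eta$. Since $\ln F$ is concave, it falls at least as fast to the left of $\gamma$. Hence $F(0)\lesssim\eta^{r/(r-\gamma)}$ and $F(-\gamma)\lesssim\eta^{(r+\gamma)/(r-\gamma)}$. These are the two exponents for a fixed margin.

\medskip\noindent{\bfseries Minimum norm and the variance bound.}
When $\lambda$ is finite, the variance also limits how far a tail of mass $\epsilon$ can reach. We output the shortest vector in a convex set that contains $w^*$. If this vector makes a large angle with $w^*$, then it is short, and its direction has a margin well above $\gamma$. If the angle is small, then the clean points it misclassifies are far from the origin. Formula~\eqref{eq:half} is the worst case of this trade-off.

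\medskip\noindent{\bfseries Lower bounds by truncation.}
We build one mixture with exponential tails, and truncate it along the margin of each of several candidate targets. Truncation preserves logconcavity, and the adversary can put the removed mass back. With two targets, a positive tail and a negative tail meet, which defeats every classifier. Against halfspaces, we send tails in directions that sum to zero. These tails need not meet, so they can be shorter and heavier.

\subsection{Related works}

The closest works are~\cite{Tal20,She25,ZS25}. Adhikari and Zeng~\cite{AZ26} extend constant noise tolerance to several classes and to nasty noise, again with a margin that grows as $\epsilon\to0$. Li~\cite{Li26} proves trade-offs between margin and degree for methods based on moment certificates. That paper also proves an information-theoretic error floor of order $\eta$, which needs $\Omega(1/\eta)$ components. Our lower bounds place no restriction on how the learner computes, and use a constant number of components. They follow the method of induced distributions of Kearns and Li~\cite{KL93}.

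Our algorithm is assembled from known parts. Repeating outlier removal in every round of an iterative learner goes back to Klivans, Long and Servedio~\cite{KLS09}. Soft outlier removal is due to Awasthi, Balcan and Long~\cite{ABL17}, and we use a dual form of its sparse relaxation from~\cite{SZ21,ZS25}. The minimum-norm update and its progress bound are familiar from maximum-margin algorithms~\cite{LL02}. The new parts are the tail analysis and the matching constructions.

Classification rates faster than $1/n$ are known under other conditions, such as smoothness of the regression function together with low noise~\cite{AT07}. In distribution-free realizable learning, the hard-margin support vector machine has optimal sample complexity~\cite{BHMZ20}, so halfspace outputs cost nothing in that setting.

\section{Preliminaries}

\noindent{\bfseries Scaling.}
From now on we rescale so that $\gamma=1$. Then $r=\rho$ and $\sigma L\le\lambda$. Decreasing $\sigma$ only shrinks the set of admissible pairs.

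\medskip\noindent{\bfseries Logconcave distributions.}
Logconcavity is preserved by affine maps, by products, and by conditioning on a convex set~\cite{Pre73}. We also use the following facts.

\begin{fact}[\cite{Pre73}; Lemmas 5.4 and 5.7 of~\cite{LV07}]\label{fact:lc}
Let $X$ be a logconcave real random variable with variance at most $\sigma^2$. The function $t\mapsto\Pr(X\le t)$ is logconcave. Moreover $\Pr(X\le\E X)\ge1/e$, and $\Pr(|X-\E X|>t\sigma)\le e^{1-t}$ for all $t\ge0$.
\end{fact}

\noindent{\bfseries Signed samples.}
Write $z=yx$. A logconcave distribution has convex support, so by Assumption~\ref{ass:margin} each component has a single label. The law of a clean $z$ is therefore a uniform mixture of $k$ logconcave \emph{signed components}. They satisfy the bounds of Assumption~\ref{ass:mix} and are supported on $\{w^*\cdot z\ge1\}$. A halfspace $w$ has error at most $\Pr_\D(w\cdot z\le0)$.

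\section{Algorithm}

Let $\Lambda=\Lambda(\rho,\lambda)$, and let $C$ be a large absolute constant. The algorithm takes a slack parameter $\xi\in(0,1/2]$ and sets
\begin{gather*}
\theta=\Big(1-\frac{1-\xi}{\Lambda}\Big)_+,\qquad
\alpha=\frac{\epsilon^\theta}{3k},\qquad
B=\rho+\sigma\ln\frac{8e}{\alpha},\\
K=\frac{3B}{\xi},\qquad
n_0=\Big\lceil \frac{Cs^2K^4}{\alpha}\ln^5\frac{dK}{\alpha\delta}\Big\rceil .
\end{gather*}
It looks for a vector $w$ whose \emph{margin error} $e_\xi(w):=\Pr_\D(w\cdot z\le1-\xi)$ is at most $\alpha$. If a program is infeasible or the loop runs to its end, it returns an arbitrary halfspace.

\begin{algorithm}[h]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Oracle $\EX(\D,w^*,\eta)$ and the parameters above.
\ENSURE A halfspace $\hat w$.
\STATE $\W_1\gets\{w:\onenorm{w}\le\sqrt s\}$.
\FOR{$t=1,\dots,\lfloor10K^2\rfloor$}
\STATE Let $w_t$ be the point of $\W_t$ with the smallest Euclidean norm.
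\STATE Draw $n_0$ fresh samples. Let $S_t$ consist of the signed samples with $w_t\cdot z\le1-\xi$.
\STATE If $|S_t|<\alpha n_0/2$, return $\hat w=w_t$.
\STATE Find weights $q$ on $S_t$ that satisfy~\eqref{eq:sdp}, and set $g_t\gets\sum_i q_iz_i$.
\STATE $\W_{t+1}\gets\W_t\cap\{w:w\cdot g_t\ge1-\xi/2\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Soft outlier removal}

Given $S_t=\{z_i\}$, the algorithm solves the following semidefinite program in the weights $q$ and a symmetric matrix $Z$:
\begin{equation}\label{eq:sdp}
0\le q_i\le\frac2{|S_t|},\qquad \sum_iq_i=1,\qquad
\sum_iq_iz_iz_i^\top\preceq8B^2I+Z,\qquad
\max_{j,l}|Z_{jl}|\le\frac{B^2}{36K^2s}.
\end{equation}
Since $v^\top Zv\le\onenorm{v}^2\max_{j,l}|Z_{jl}|$, every solution satisfies
\begin{equation}\label{eq:var}
\sum_iq_i(v\cdot z_i)^2\le9B^2\qquad\text{whenever }\twonorm v\le1\text{ and }\onenorm v\le6K\sqrt s .
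\end{equation}

\subsection{Minimum-norm update}

The bound~\eqref{eq:var} serves two purposes. It limits the effect of the dirty samples on $w^*\cdot g_t$, so that $w^*$ stays in $\W_t$. It also forces $w_{t+1}$ to be far from $w_t$, so that there are few rounds. Each round solves one convex quadratic program and one semidefinite program, both of polynomial size. As is customary, we ignore their numerical precision.

\section{Analysis}

Section~\ref{sec:tail} turns a bound on margin error into a bound on classification error. Section~\ref{sec:sample} states the guarantee of the iteration, and Section~\ref{sec:lower} sets up the lower bounds. Section~\ref{sec:proof} combines these.

\subsection{Tail analysis}\label{sec:tail}

\begin{lemma}\label{lem:tail}
Let $P$ be a signed component with mean $\mu$, let $u$ be a unit vector, and put $F(t)=P(u\cdot z\le t)$. Suppose that $t_0<t_1$, that $F(t_0)>\epsilon'>0$ and that $F(t_1)<1/e$. Then $a:=u\cdot\mu>t_1$, and
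\begin{enumerate}[label=\textup{(\roman*)}]
\item $F(t_1)\ge e^{-1}(\epsilon')^{(a-t_1)/(a-t_0)}$;
\item some point $p$ satisfies $u\cdot p=t_0$, $\ w^*\cdot p\ge1$ and $\twonorm{p-\mu}\le\sigma\ln(e/\epsilon')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fact~\ref{fact:lc} gives $F(a)\ge1/e$, so $a>t_1$. With $\vartheta=(a-t_1)/(a-t_0)$ we have $t_1=\vartheta t_0+(1-\vartheta)a$. Hence $F(t_1)\ge F(t_0)^\vartheta F(a)^{1-\vartheta}$, which proves (i).

The closed convex set $A=\{z:u\cdot z\le t_0,\ w^*\cdot z\ge1\}$ has mass $F(t_0)>\epsilon'$. Let $p$ be its nearest point to $\mu$. Every point of $A$ deviates from $\mu$ by at least $\twonorm{p-\mu}$ in the direction of $p-\mu$. The tail bound in Fact~\ref{fact:lc} then gives $\twonorm{p-\mu}\le\sigma\ln(e/\epsilon')$. If $u\cdot p<t_0$, a small step from $p$ toward $\mu$ would stay in $A$, because $w^*\cdot\mu\ge1$. Thus $u\cdot p=t_0$.
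\end{proof}

\begin{lemma}[From margin error to error]\label{lem:error}
If $\hat w\cdot w^*\ge\twonorm{\hat w}^2$ and $e_\xi(\hat w)\le\alpha$, then $\hat w\ne0$ and $\err_\D(\hat w)\le\epsilon$.
\end{lemma}

\begin{proof}
Since $e_\xi(0)=1$, we have $c:=\twonorm{\hat w}>0$. The unit vector $u=\hat w/c$ satisfies $u\cdot w^*\ge c$. Suppose that some signed component $P$, with mean $\mu$, has $P(u\cdot z\le0)>\epsilon$. With $t_1=(1-\xi)/c$,
\begin{equation}\label{eq:small}
P(u\cdot z\le t_1)\le k\alpha=\epsilon^\theta/3<1/e .
\end{equation}
Apply Lemma~\ref{lem:tail} with $t_0=0$ and $\epsilon'=\epsilon$. It gives $a=u\cdot\mu>0$ and a point $p\perp u$ with $w^*\cdot p\ge1$ and $\twonorm{p-\mu}\le\lambda$.

Write $\mu=au+\mu'$ with $\mu'\perp u$. Then $a\le\min\{\rho,\lambda\}$ and
\[
\twonorm p\le\twonorm{\mu'}+\twonorm{p-\mu'}\le\sqrt{\rho^2-a^2}+\sqrt{\lambda^2-a^2}=h(a).
\]
The part of $w^*$ orthogonal to $u$ has norm at most $\sqrt{1-c^2}$, so $1\le w^*\cdot p\le\sqrt{1-c^2}\,\twonorm p$. Hence $h(a)>1$ and $c\le\sqrt{1-h(a)^{-2}}$, which gives $ca\le\Lambda$. Therefore
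\[
\frac{a-t_1}{a}=1-\frac{1-\xi}{ca}\le\theta .
\]
Lemma~\ref{lem:tail}(i) now gives $P(u\cdot z\le t_1)\ge\epsilon^\theta/e$, contradicting~\eqref{eq:small}.
\end{proof}

\subsection{Sample complexity}\label{sec:sample}

The output of the algorithm meets both hypotheses of Lemma~\ref{lem:error}. The proof is in Appendix~\ref{app:alg}.

\begin{proposition}\label{prop:alg}
Let $(\D,w^*)$ be admissible and let $\eta\le\alpha/(128K^2)$. Algorithm~\ref{alg:main} draws at most $10K^2n_0$ samples. With probability at least $1-\delta$, its output satisfies $\hat w\cdot w^*\ge\twonorm{\hat w}^2$ and $e_\xi(\hat w)\le\alpha$.
\end{proposition}

\subsection{Lower bounds on noise tolerance and sample complexity}\label{sec:lower}

\begin{definition}[Hard family]
Let $\F$ be a set of classifiers, and let $\kappa,\pi\in(0,1)$. Let $Q=\frac1k\sum_{i=1}^kQ_i$ be a distribution on labeled samples, and let $w_1,\dots,w_M$ be $2$-sparse unit vectors. Put $H_j=\{(x,y):y\,w_j\cdot x\ge1\}$. These data form a \emph{$(\kappa,\pi)$-hard family for $\F$} if the following hold.
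\begin{enumerate}[label=(H\arabic*),leftmargin=3.2em]
\item Under each $Q_i$ the label is constant, and $x$ is logconcave with mean of norm at most $\rho-\sigma$ and covariance at most $(1-\kappa)\sigma^2I$.
\item $Q_i(H_j)\ge1-\kappa$ for all $i$ and $j$.
\item Every $f\in\F$ satisfies $Q(H_j\cap\{f(x)\ne y\})>\epsilon$ for at least $\pi M$ indices $j$.
\end{enumerate}
\end{definition}

\begin{lemma}[Truncation]\label{lem:cut}
Let $s\ge2$, and suppose that a $(\kappa,\pi)$-hard family for $\F$ exists. Consider a learner with outputs in $\F$. At any noise rate $\eta\ge\kappa$, it fails on some admissible pair with probability at least $\pi$. Without noise and with at most $n$ samples, it fails on some admissible pair with probability at least $\pi-n\kappa$.
\end{lemma}

\begin{proof}
Let $\D_j=\frac1k\sum_iQ_i(\,\cdot\mid H_j)$. Each conditioned component is logconcave. By (H1) and (H2), its second moment about the original mean is at most $\sigma^2$ in every direction. So its covariance is at most $\sigma^2I$, and its mean has moved by at most $\sigma$. Thus $(\D_j,w_j)$ is admissible. Also $\err_{\D_j}(f)\ge Q(H_j\cap\{f(x)\ne y\})$.

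Run the learner on independent draws from $Q$. By (H3) and averaging, there is a $j$ such that it fails for $\D_j$ with probability at least $\pi$. By (H2), $Q\ge(1-\kappa)\D_j$ as measures. For $\eta\ge\kappa$ we can therefore write $Q=(1-\eta)\D_j+\eta Q'$ with $Q'$ a distribution. An adversary that draws from $Q'$ makes $\EX(\D_j,w_j,\eta)$ return independent draws from $Q$. This proves the first claim. The second follows because $Q^n$ and $\D_j^n$ are within total variation distance $n\kappa$.
\end{proof}

The three constructions below are given in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:families}
Fix a regime $(\rho,\lambda)$ and $b>0$. For small enough $\epsilon$, and after decreasing $\sigma$ if $\lambda=\infty$, there is a $(\kappa,\pi)$-hard family with $\kappa=o(\epsilon^b)$ in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For halfspaces, if $b<\bh$, $k\ge M$ and $d>M$, with $\pi=1/M$. Here $M$ depends only on $\rho,\lambda,b$.
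\item For halfspaces, if $\lambda=\infty$, $b<1-1/\rho$ and $d\ge L^6$, with $\pi=1-o(1)$.
\item For all classifiers, if $b<\ba$ and $k,d\ge2$, with $\pi=1/2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
By Proposition~\ref{prop:alg} and Lemma~\ref{lem:error}, Algorithm~\ref{alg:main} succeeds at noise rates up to $\alpha/(128K^2)$, using
\[
O\Big(\frac{s^2K^6}{\alpha}\log^5\frac{dK}{\alpha\delta}\Big)
\]
samples. Take $\xi=1/(2L)$. Since $\theta\le\beta+\xi$, we get $\alpha=\Omega(\epsilon^\beta)$. In every regime $\sigma=O(1)$, so $B=O(L)$ and $K=O(L^2)$. If $\Lambda<1$, take $\xi=\min\{1/2,1-\Lambda\}$ instead. Then $\theta=0$, $\alpha=1/(3k)$ and $K=O(1)$. This proves Part~1.

Parts~2 and~3 follow from Lemma~\ref{lem:cut} and cases (i) and (ii) of Lemma~\ref{lem:families}. Indeed, $\kappa\le\eta$ in situation (N), and $n\kappa=o(1)$ in situation (S).
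\end{proof}

Theorem~\ref{thm:any} is proved in Appendix~\ref{app:any}.

\section{Conclusion}

Under the margin and logconcave mixture conditions, a single exponent controls both the noise tolerance and the dependence of the sample size on $\epsilon$. We found this exponent for halfspace learners in every dimension, and for general learners in low dimension. Two questions remain open. The first is whether an attribute-efficient learner can attain $\ba$; our bounds only place its optimal exponent between $\ba$ and $\bh$. The second is the exponent of halfspace learners when $\lambda$ is finite and $k$ is a small prescribed number, since Part~2 of Theorem~\ref{thm:main} uses more components as $b$ approaches $\bh$.

\begin{thebibliography}{BHMZ20}
\bibitem[ABL17]{ABL17} P.~Awasthi, M.-F.~Balcan, and P.~M.~Long. The power of localization for efficiently learning linear separators with noise. \emph{Journal of the ACM}, 63(6), 2017.
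\bibitem[AT07]{AT07} J.-Y.~Audibert and A.~B.~Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35(2), 2007.
\bibitem[AZ26]{AZ26} R.~Adhikari and S.~Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.
\bibitem[BHMZ20]{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem[Bla26]{Bla26} G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
\bibitem[KL93]{KL93} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22(4), 1993.
\bibitem[KLS09]{KLS09} A.~R.~Klivans, P.~M.~Long, and R.~A.~Servedio. Learning halfspaces with malicious noise. \emph{Journal of Machine Learning Research}, 10, 2009.
\bibitem[Li26]{Li26} X.~Li. Sum-of-squares degree barriers for the reweighted-hinge method in robust halfspace learning: a Christoffel-function characterization. arXiv:2606.17215, 2026.
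\bibitem[LL02]{LL02} Y.~Li and P.~M.~Long. The relaxed online maximum margin algorithm. \emph{Machine Learning}, 46, 2002.
\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.
\bibitem[Pr\'e73]{Pre73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.
\bibitem[She25]{She25} J.~Shen. Efficient PAC learning of halfspaces with constant malicious noise rate. In \emph{ALT}, 2025. arXiv:2410.01186.
\bibitem[SZ21]{SZ21} J.~Shen and C.~Zhang. Attribute-efficient learning of halfspaces with malicious noise: near-optimal label complexity and noise tolerance. In \emph{ALT}, 2021.
\bibitem[Tal20]{Tal20} K.~Talwar. On the error resistance of hinge-loss minimization. In \emph{NeurIPS}, 2020.
\bibitem[ZS25]{ZS25} S.~Zeng and J.~Shen. Attribute-efficient PAC learning of sparse halfspaces with constant malicious noise rate. arXiv:2505.21430, 2025.
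\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app:alg}

We prove Proposition~\ref{prop:alg}. Put $\delta'=\delta/(10K^2)$. The first step is the feasibility of~\eqref{eq:sdp}.

\begin{lemma}\label{lem:moment}
Let $P'$ be the law of a clean $z$ conditioned on an event of probability at least $\alpha/8$. Then $\E_{P'}zz^\top\preceq5B^2I$. Moreover, let $z_1,\dots,z_m$ be independent draws from $P'$, where $\alpha n_0/4\le m\le n_0$. With probability at least $1-\delta'/2$, every entry of $\frac1m\sum_iz_iz_i^\top-\E_{P'}zz^\top$ has absolute value at most $B^2/(36K^2s)$.
\end{lemma}

\begin{proof}
For a unit vector $v$ and $t\ge0$, Fact~\ref{fact:lc} gives $\Pr_\D(|v\cdot z|>B+\sigma t)\le\frac\alpha8e^{-t}$. Since $\sigma\le B$,
\[
P'\big(|v\cdot z|>B(1+t)\big)\le e^{-t}.
\]
Integrating gives $\E_{P'}(v\cdot z)^2\le5B^2$ and $\E_{P'}(v\cdot z)^4\le65B^4$.

Take $t=2\ln(n_0d/\delta')$, and clip every coordinate to $[-B(1+t),B(1+t)]$. This changes some sample with probability at most $n_0de^{-t}\le\delta'/4$. By Cauchy--Schwarz, it changes the expected product of two coordinates by at most
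\[
\sqrt{65B^4\cdot2e^{-t}}\le\frac{12B^2}{n_0}\le\frac{B^2}{72K^2s}.
\]
By Hoeffding's inequality and a union bound, with probability at least $1-\delta'/4$ all empirical means of clipped products are within $O(B^2t^2\sqrt{\ln(d/\delta')/m})$ of their expectations. We have $t=O(\ln C+\ln\frac{dK}{\alpha\delta})$ and $m\ge\frac C4s^2K^4\ln^5\frac{dK}{\alpha\delta}$. For large $C$, this deviation is also at most $B^2/(72K^2s)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Fix a round $t$ and condition on the earlier rounds. Let $m$ be the number of clean samples in $S_t$. Given $m$, these are independent draws of a clean $z$ conditioned on $w_t\cdot z\le1-\xi$. By Chernoff bounds and Lemma~\ref{lem:moment}, the following hold together with probability at least $1-\delta'$.
\begin{enumerate}[label=(\alph*)]
\item The round contains at most $\alpha n_0/(64K^2)$ dirty samples.
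\item If $e_\xi(w_t)>\alpha$, then $m\ge\alpha n_0/2$. If $e_\xi(w_t)<\alpha/8$, then $m<\alpha n_0/4$.
\item If $e_\xi(w_t)\ge\alpha/8$ and $m\ge\alpha n_0/4$, then the clean samples in $S_t$ satisfy the conclusion of Lemma~\ref{lem:moment}.
\end{enumerate}
With probability at least $1-\delta$ they hold in every round, and we assume so. Consider a round in which $w^*\in\W_t$ and the algorithm does not return. Note that $w^*\in\W_1$.

\medskip\noindent{\bfseries The program is feasible.}
We have $|S_t|\ge\alpha n_0/2$, so (a) gives $m\ge|S_t|/2\ge\alpha n_0/4$. By (b), $e_\xi(w_t)\ge\alpha/8$. By (c), the uniform weights on the clean samples satisfy~\eqref{eq:sdp}, with $Z$ the difference matrix of Lemma~\ref{lem:moment}.

\medskip\noindent{\bfseries The target stays feasible.}
Let $q$ be any solution of~\eqref{eq:sdp}, and let $\omega$ be its total weight on dirty samples. By (a), $\omega\le1/(16K^2)$. Clean samples have $w^*\cdot z\ge1$. By Cauchy--Schwarz and~\eqref{eq:var}, dirty samples contribute at least $-3B\sqrt\omega$ to $w^*\cdot g_t$. As $B\ge1$,
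\[
w^*\cdot g_t\ge1-\omega-3B\sqrt\omega\ge1-4B\sqrt\omega\ge1-\xi/3 .
\]
Hence $w^*\in\W_{t+1}$, and so $\twonorm{w_{t+1}}\le1$.

\medskip\noindent{\bfseries The norm increases.}
Let $v=w_{t+1}-w_t$. Then $\onenorm v\le2\sqrt s$. Also $v\cdot g_t\ge\xi/2$, because $w_t\cdot g_t\le1-\xi$. If $\twonorm v\le1/(3K)$, then~\eqref{eq:var} applied to $3Kv$ would give $v\cdot g_t\le B/K=\xi/3$. Thus $\twonorm v>1/(3K)$. Since $w_t$ is the shortest point of the convex set $\W_t$,
\begin{equation}\label{eq:proj}
w_t\cdot(w-w_t)\ge0\qquad\text{for all }w\in\W_t .
\end{equation}
Taking $w=w_{t+1}$ gives $\twonorm{w_{t+1}}^2\ge\twonorm{w_t}^2+1/(9K^2)$.

\medskip
It follows that the algorithm returns in some round $t\le9K^2+1$. In that round, (b) gives $e_\xi(w_t)\le\alpha$, and~\eqref{eq:proj} with $w=w^*$ gives $w_t\cdot w^*\ge\twonorm{w_t}^2$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

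We prove Lemma~\ref{lem:families}. If $\lambda=\infty$, we replace $\lambda$ by a sufficiently large constant and decrease $\sigma$ to $\lambda/L$. The strict inequality on $b$ is preserved, since~\eqref{eq:half} and~\eqref{eq:any} converge to their values at $\lambda=\infty$. So $\sigma=\lambda/L$ in all three proofs. All constants are fixed before $\epsilon\to0$.

The coordinate vectors are $e_0,\dots,e_{d-1}$. When a construction has fewer than $k$ components we repeat some of them, so each has weight at least $1/k$. Let $G\sim N(0,L^{-4}I_d)$ be independent of everything else. For a unit vector $w$, a vector $\hat w\ne0$ and large $L$,
\begin{equation}\label{eq:gauss}
\Pr(|w\cdot G|>1/L)\le2e^{-L^2/2},\qquad
\Pr(\hat w\cdot G<0,\ |w\cdot G|\le1/L)\ge1/3 .
\end{equation}

Given a small constant $\zeta>0$, the \emph{needle from $\mu$ to $p$} is the law of
\[
x=\mu+t(p-\mu)+G,\qquad t\text{ exponential with rate }(1-\zeta)L .
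\]
It has a logconcave density. Its mean is $\mu+O(1/L)$, and its covariance is at most $\big(\frac{\twonorm{p-\mu}^2}{(1-\zeta)^2L^2}+L^{-4}\big)I$. So for any $\kappa=o(1)$ it satisfies (H1), provided that $\mu$ and $p$ are fixed points with
\begin{equation}\label{eq:needle}
\twonorm\mu<\rho,\qquad\twonorm{p-\mu}<(1-\zeta)\lambda .
\end{equation}
Also, for $t_0>0$ and any interval $J\subseteq[0,1]$ of length at least $L^{-3}$,
\begin{equation}\label{eq:time}
\Pr(t>t_0)\le\epsilon^{(1-\zeta)t_0},\qquad\Pr(t\in J)\ge\epsilon^{1-\zeta+o(1)} .
\end{equation}

\subsection{Halfspaces, every regime}

\begin{proof}[Proof of Lemma~\ref{lem:families}(i)]
By~\eqref{eq:half}, there is an $a$ such that $h=h(a)>1$ and $c=\sqrt{1-h^{-2}}$ satisfy $1-1/(ca)>b$. Put $m=\sqrt{\rho^2-a^2}\le h$. Now decrease $a$ slightly while keeping $m,h,c$ fixed, and choose $t_0$, so that
\[
a^2+m^2<\rho^2,\qquad a^2+(h-m)^2<\lambda^2,\qquad b<t_0<1-\frac1{ca}.
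\]
For $j=1,\dots,M$ define
\begin{gather*}
v_j=e_j-\frac1{M-1}\sum_{1\le i\le M,\ i\ne j}e_i,\qquad w_j=ce_0+\frac{e_j}h,\\
\mu_j=ae_0+mv_j,\qquad p_j=-\zeta e_0+(1+2\zeta)hv_j .
\end{gather*}
Each $w_j$ is a $2$-sparse unit vector. Also $\sum_jv_j=0$ and $\twonorm{v_j}^2=M/(M-1)$. Let $Q_j$ be the needle from $\mu_j$ to $p_j$, with label $+1$. Choose $\zeta$ small and $M$ large so that~\eqref{eq:needle} holds, $(1-\zeta)t_0>b$, and
\begin{equation}\label{eq:room}
ca(1-t_0)-\zeta-\frac{1+2\zeta}{M-1}>1 .
\end{equation}
Then (H1) holds. Write $x_i(t)=\mu_i+t(p_i-\mu_i)$. For $t\in[0,1]$, this point is $(a(1-t)-\zeta t)e_0$ plus a multiple of $v_i$ with coefficient in $[0,(1+2\zeta)h]$.

\medskip\noindent{\bfseries Condition (H2).}
We have $e_j\cdot v_i\ge-1/(M-1)$ for all $i,j$. So for $t\le t_0$, the number $w_j\cdot x_i(t)$ is at least the left side of~\eqref{eq:room}. By~\eqref{eq:gauss} and~\eqref{eq:time}, (H2) holds with $\kappa=\epsilon^{(1-\zeta)t_0}+2e^{-L^2/2}=o(\epsilon^b)$.

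\medskip\noindent{\bfseries Condition (H3).}
Let $\hat w\ne0$. Since $\sum_jv_j=0$, some $j$ has $\hat w\cdot v_j\le0$. Take $J=[1-1/L,1]$ if $\hat w\cdot e_0\ge0$, and $J=[0,1/L]$ otherwise. In both cases $\hat w\cdot x_j(t)\le0$ for all $t\in J$, once $L$ is large. On the other hand, $w_j\cdot\mu_j\ge ca$ and $w_j\cdot p_j\ge1+\zeta$. So $w_j\cdot x_j(t)\ge\min\{ca,1+\zeta\}>1$ on all of $[0,1]$.

Hence a draw from $Q_j$ lies in $H_j$ and is misclassified whenever $t\in J$, $\hat w\cdot G<0$ and $|w_j\cdot G|\le1/L$. By~\eqref{eq:gauss} and~\eqref{eq:time}, such draws have $Q$-mass at least $\epsilon^{1-\zeta+o(1)}/(3k)>\epsilon$.
\end{proof}

\subsection{Halfspaces, one component}

Here irrelevant attributes take the place of the extra components.

\begin{proof}[Proof of Lemma~\ref{lem:families}(ii)]
Choose $0<a<\rho$, $0<c<1$ and $t_0$ with $b<t_0<1-1/(ca)$. Let $h=(1-c^2)^{-1/2}$. Choose $0<\zeta<1/4$ so small that
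\begin{equation}\label{eq:room2}
c\Big(a-\frac{(a+\zeta)t_0}{1-2\zeta}\Big)>1 .
\end{equation}
Let $M=\lceil L^5\rceil$, and let $T_0,\dots,T_M$ be independent exponential variables of rate $1$. Define $\bar x\in\R^d$ by
\[
\bar x_0=a-\frac{(a+\zeta)T_0}{(1-2\zeta)L},\qquad
\bar x_j=\frac{2h(T_j-1)}{\zeta L}\quad(1\le j\le M),
\]
with all other coordinates zero. Let $Q$ be the law of $\bar x+G$, with label $+1$, and let $w_j=ce_0+e_j/h$. This law is logconcave, with mean $(a-O(1/L))e_0$ and independent coordinates of variance $O(1/L^2)$. So (H1) holds when the constant $\lambda$ is large enough.

\medskip\noindent{\bfseries Condition (H2).}
We always have $\bar x_j/h\ge-2/(\zeta L)$. By~\eqref{eq:room2}, the sample lies in $H_j$ when $T_0\le t_0L$ and $|w_j\cdot G|\le1/L$. So (H2) holds with $\kappa=\epsilon^{t_0}+2e^{-L^2/2}=o(\epsilon^b)$.

\medskip\noindent{\bfseries Condition (H3).}
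Let $\hat w$ be a unit vector, with coordinates $\hat w_0,\hat w_1,\dots$.

Suppose first that $\hat w_0\le L^{-2}$. Then $\E[\hat w\cdot\bar x]\le aL^{-2}$. By Fact~\ref{fact:lc}, $\hat w\cdot\bar x\le aL^{-2}$ with probability at least $1/e$. Independently, $\hat w\cdot G<-aL^{-2}$ with constant probability. So $\hat w$ has constant error under $Q$. By (H2), the inequality in (H3) holds for every $j$.

Suppose now that $\hat w_0>L^{-2}$. All but $(3h/\zeta)^2L^4=o(M)$ of the indices $1\le j\le M$ satisfy $|\hat w_j|\le\zeta\hat w_0/(3h)$. Fix such a $j$. The event
\[
T_0-(1-2\zeta)L\in[0,1],\qquad T_j-\zeta L\in[1,2]
\]
has probability at least $e^{-(1-\zeta)L-3}$. On it, $-\zeta-O(1/L)\le\bar x_0\le-\zeta$ and $2h\le\bar x_j\le3h$. Therefore
\[
\hat w_0\bar x_0+\hat w_j\bar x_j\le0,\qquad w_j\cdot\bar x\ge2-\zeta-O(1/L)\ge3/2 .
\]
The sum $\sum_{i\ne0,j}\hat w_i\bar x_i$ is independent of this event, is logconcave, and has mean zero. It is thus nonpositive with probability at least $1/e$. Together with~\eqref{eq:gauss}, this shows that the misclassified part of $H_j$ has mass $\Omega(\epsilon^{1-\zeta})$, which exceeds $\epsilon$.
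\end{proof}

\begin{remark}[Balanced labels and non-homogeneous halfspaces]
The two constructions above use one label only for brevity. Add to each component its image under $(x,y)\mapsto(-x,-y)$. This doubles the number of components, balances the labels and leaves the law of $z$ unchanged. A classifier $\sign(\hat w\cdot x+t)$ errs on all points with $\hat w\cdot z<0$ in at least one of the two classes. So both lower bounds extend to learners that output non-homogeneous halfspaces.
\end{remark}

\subsection{All classifiers, two components}

\begin{proof}[Proof of Lemma~\ref{lem:families}(iii)]
By~\eqref{eq:any}, there are $\tau,c>0$ with $\tau^2+1<\rho^2$, $\tau+c<\lambda$ and
\[
t_0:=\frac{\tau c-1}{c(\tau+c)}>b .
\]
In the plane of the first two coordinates, put
\[
\mu=(\tau,1),\qquad p=(-c,1),\qquad w_1=(0,1),\qquad w_2=\frac{(2c,\ c^2-1)}{1+c^2}.
\]
Both $w_1$ and $w_2$ are unit vectors. For $x(t)=\mu+t(p-\mu)$, direct calculation gives
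\begin{equation}\label{eq:two}
w_1\cdot x(t)=1,\qquad w_2\cdot x(t)=1+\frac{2c(\tau+c)}{1+c^2}\,(t_0-t).
\end{equation}
Let $R$ reflect this plane across the line $\R p$ and fix the other coordinates. Then $Rp=p$ and $Rw_1=\frac{2p}{1+c^2}-w_1=-w_2$.

Let $Q_1$ be the needle from $(1+\zeta)\mu$ to $(1+\zeta)p$, with label $+1$. Let $Q_2$ be its image under the map $(x,y)\mapsto(Rx,-y)$. This map exchanges $H_1$ and $H_2$. Choose $\zeta$ so small that the needle satisfies~\eqref{eq:needle} and $(1-\zeta)t_0>b$. Then (H1) holds.

\medskip\noindent{\bfseries Condition (H2).}
By~\eqref{eq:gauss}, \eqref{eq:time} and~\eqref{eq:two},
\[
Q_1(H_1)=Q_2(H_2)\ge1-2e^{-L^2/2},\qquad
Q_1(H_2)=Q_2(H_1)\ge1-\epsilon^{(1-\zeta)t_0}-2e^{-L^2/2}.
\]

\noindent{\bfseries Condition (H3).}
Condition either needle on $t\in[1-L^{-3},1]$. The center of its Gaussian is then within $O(L^{-3})$ of $(1+\zeta)p$. So the conditional law of $x$ is within total variation distance $O(1/L)$ of $N((1+\zeta)p,L^{-4}I)$.

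Any classifier $f$ assigns one of the two labels to at least half of this Gaussian. Let $Q_j$ be the component with the other label. By~\eqref{eq:time}, $Q_j(f(x)\ne y)\ge\epsilon^{1-\zeta+o(1)}$. Since $Q_j(H_j)\ge1-2e^{-L^2/2}$ and $Q\ge Q_j/k$, we get $Q(H_j\cap\{f(x)\ne y\})>\epsilon$.
\end{proof}

\section{Learning with Arbitrary Classifiers}\label{app:any}

The next lemma shows that the configuration in the last proof is extremal.

\begin{lemma}\label{lem:geo}
Let $u,w$ be unit vectors. Suppose that $\twonorm\mu\le\rho$, $\twonorm{\mu-p}\le\lambda$, $w\cdot\mu\ge1$, $w\cdot p\ge1$, $u\cdot p=-1$ and $a:=u\cdot\mu>1$. Then $(a-1)/(a+1)\le\ba(\rho,\lambda)$.
\end{lemma}

\begin{proof}
The hypotheses exclude $w=\pm u$, and they are preserved by projection onto the plane of $u$ and $w$. Choose coordinates in this plane so that
\[
u=(1,0),\qquad \mu=(a,m),\qquad p=(-1,m'),\qquad w=w(c):=\frac{(c^2-1,\ 2c)}{1+c^2}\quad\text{with }c>0 .
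\]
The conditions on $w$ become $m'\ge c$ and $m\ge\phi(c):=\frac{(a+1)-(a-1)c^2}{2c}$.

If $m\ge1$, then $a^2+1\le\rho^2$ and $a+1\le\lambda$. The pair $(a,1)$ is then feasible in~\eqref{eq:any}, and its value is $(a-1)/(a+1)$.

Suppose $m<1$. The function $\phi$ is decreasing and $\phi(1)=1$. So we may decrease $c$ until $m=\phi(c)$, and then $m<1<c\le m'$. The point $p_0=(-1,c)$ therefore satisfies $\twonorm{\mu-p_0}\le\lambda$. Let $v=(2c,\,1-c^2)/(1+c^2)$, a unit vector orthogonal to $w(c)$. Then $p_0=w(c)-cv$. Since $w(c)\cdot\mu=1$ and $a>1$, we also have $\mu=w(c)+\tau v$ for some $\tau>0$. Hence $1+\tau^2\le\rho^2$ and $\tau+c\le\lambda$. The first coordinate of $\mu-p_0$ gives $a+1=2c(\tau+c)/(1+c^2)$, so
\[
\frac{a-1}{a+1}=\frac{\tau c-1}{c(\tau+c)}\le\ba(\rho,\lambda).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Part~2 follows from Lemmas~\ref{lem:cut} and~\ref{lem:families}(iii). We prove Part~1, for small $\epsilon$.

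\medskip\noindent{\bfseries Parameters.}
Let $\gamma'=1-1/L$ and $\nu=1/(2L(\rho+2\sigma L))$. Take a $\nu$-net of the $s$-sparse unit vectors that consists of $N\le(3d/\nu)^s$ unit vectors. By hypothesis $N=\epsilon^{-o(1)}$. Let $\bar w$ be the net point nearest to $w^*$. By Fact~\ref{fact:lc}, $|(\bar w-w^*)\cdot z|\le1/(2L)$ except with probability $e^{1-2L}$. So
\begin{equation}\label{eq:net}
\Pr_\D(\bar w\cdot z\le\gamma')\le\epsilon^2 .
\end{equation}
Put
\[
\epsilon'=\frac\epsilon{2N},\qquad
\theta'=\ba\Big(\frac\rho{\gamma'},\frac{\sigma\ln(e/\epsilon')}{\gamma'}\Big),\qquad
\alpha'=\frac{(\epsilon')^{\theta'}}{3k}.
\]
The two arguments of $\ba$ here are at most $(1+o(1))\rho$ and $(1+o(1))\lambda$. Any pair $(\tau,c)$ feasible for them becomes feasible for $(\rho,\lambda)$ after scaling by a common factor $\chi=1-o(1)$. If $\tau c\ge1$, this lowers the objective of~\eqref{eq:any} by at most $\chi^{-2}-1$. Hence $\theta'\le\beta+o(1)$ and $\alpha'\ge\epsilon^{\beta+o(1)}\ge8\epsilon^2$. If $\lambda<2$, every feasible pair has $\tau c<1$, so $\theta'=0$ and $\alpha'$ is a constant.

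\medskip\noindent{\bfseries The learner.}
Draw $n=\lceil C\ln(2N/\delta)/\alpha'\rceil$ samples. Let $V$ be the set of net points $u$ such that at most $\alpha'n/2$ samples have $u\cdot z\le\gamma'$. Output
\[
f(x)=\begin{cases}+1&\text{if }u\cdot x>\gamma'\text{ for some }u\in V,\\-1&\text{otherwise.}\end{cases}
\]

\noindent{\bfseries Correctness.}
Let $\eta\le\alpha'/8$. By~\eqref{eq:net}, Chernoff bounds and a union bound, with probability at least $1-\delta$ we have $\bar w\in V$, and every $u\in V$ has $\Pr_\D(u\cdot z\le\gamma')\le\alpha'$. Assume this event.

Fix $u\in V$ and a signed component $P$. Then $P(u\cdot z\le\gamma')\le(\epsilon')^{\theta'}/3$. Suppose that $P(u\cdot z\le-\gamma')>\epsilon'$, and apply Lemma~\ref{lem:tail} with $t_0=-\gamma'$ and $t_1=\gamma'$. Lemma~\ref{lem:geo}, applied to $\mu/\gamma'$, $p/\gamma'$ and $w=w^*$, gives $(a-\gamma')/(a+\gamma')\le\theta'$. Lemma~\ref{lem:tail}(i) then gives $P(u\cdot z\le\gamma')\ge(\epsilon')^{\theta'}/e$, a contradiction. Thus $\Pr_\D(u\cdot z\le-\gamma')\le\epsilon'$ for all $u\in V$.

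A positive sample is misclassified only if $\bar w\cdot z\le\gamma'$. A negative sample is misclassified only if $u\cdot z<-\gamma'$ for some $u\in V$. So $\err_\D(f)\le\epsilon^2+N\epsilon'\le\epsilon$.
\end{proof}

\section{Values of the Exponents}\label{app:values}

\noindent{\bfseries The threshold in Remark~\ref{rem:constant}.}
Let $\rho=2$ and $1<\lambda<2$, and write $x=a^2$. The objective in~\eqref{eq:half} is below $1$ when $x\le1$. For $x\in(1,\lambda^2]$, the objective minus $1$ has the sign of the concave function
\[
\psi(x)=\sqrt{4-x}+\sqrt{\lambda^2-x}-\sqrt{x/(x-1)} .
\]
For $\lambda=1.21$ we have $\psi(1.37)>0.004$, so $\Lambda>1$. For $\lambda=1.2$ we have $\psi(1.35)<-0.036$ and $0<\psi'(1.35)<0.11$. By concavity, $\psi<0$ on $(1,1.44]$. The supremum in~\eqref{eq:half} is attained, so $\Lambda<1$.

\medskip\noindent{\bfseries The case $\rho=\lambda=2$.}
With $t=4-a^2$, the squared objective in~\eqref{eq:half} is $17/4-t-1/t$. Its maximum is $9/4$, so $\bh(2,2)=1/3$.

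\medskip\noindent{\bfseries The exponent $\ba$ for large $\lambda$.}
The fraction $\frac{\tau c-1}{c(\tau+c)}$ equals $\frac{a-1}{a+1}$, where $a$ is the inner product of $(\tau,1)$ with the unit vector $(2c,c^2-1)/(1+c^2)$. Since $a\le\rho$, we get $\ba\le(\rho-1)/(\rho+1)$. Equality is attained at $\tau=\sqrt{\rho^2-1}$ and $c=\sqrt{(\rho+1)/(\rho-1)}$. This pair is feasible when $\lambda\ge\tau+c=\rho\sqrt{(\rho+1)/(\rho-1)}$.

\end{document}
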